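\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\begin{document}

\title{A Short Lyapunov Proof for Decentralized Networked Control: Bounded Stochastic Delays and Poisson Pulsing Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Jin and Su designed decentralized event-triggered strategies for nonlinear plants controlled over several networks with bounded random delays and Poisson pulsing denial-of-service attacks. Their main theorem asserts uniform global asymptotic stability in probability under emulation-type Lyapunov assumptions and four design conditions. Their argument alternates between a stable and an unstable mode and counts the attacks. This paper proves the theorem, with the same assumptions, design conditions and initial set, from one Lyapunov function that decays exponentially along all flows and does not increase in expectation at any jump. Ville's inequality then gives stability and attractivity together. As in their jump estimate, each transmission uses a fresh random input, drawn after the transmitting network is determined. Their jump map has no transition into the attacked mode, so we also supply one, in which a lost packet neither advances the protocol counter nor enters the next reset. The same proof covers this completed model, for any number of independent networks, under their per-network bound on the attack rate.
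\end{abstract}

\begin{IEEEkeywords}
Event-triggered strategy, denial-of-service attack, Riccati inequality, stability in probability.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{E}{mulation-based} stability proofs for networked control systems usually weight the network-induced error by a clock function that solves a scalar Riccati equation \cite{ctn}. Delays call for a second clock \cite{htwn}, and decentralized dynamic event-triggering adds one variable per network \cite{dbh}. Denial-of-service (DoS) attacks were treated in \cite{dtdh} by balancing a stable mode against an unstable one, and random attacks were studied with stochastic hybrid models in \cite{lts}, \cite{zjs0}. Zhang, Jin and Su \cite{zjs} combine several networks, stochastic delays and Poisson pulsing DoS (Pp-DoS) attacks. Their main result \cite[Thm.~3]{zjs} is uniform global asymptotic stability in probability (UGASp). Its proof estimates a Lyapunov function in two modes, partitions the time axis into attack-active and attack-over parts, and multiplies the estimates along the partition. It bounds the random attacked time through the mean number of attacks, and it does so for one network at a time, although the common Lyapunov function may grow whenever any network is attacked.

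The first contribution of this paper is a proof of that theorem which needs no unstable mode, no partition and no attack count. We keep the Lyapunov assumptions, the design conditions and the initial set of \cite{zjs}. We let the Riccati clock run after a lost packet too, and we replace it by a convex combination of itself and its final value. This makes room for the expected cost of a loss at the moment of transmission. The resulting function decays along every flow, and a single maximal inequality finishes the proof. Throughout, the random input of a transmission is drawn after the transmitting network is determined. This is also how the jump estimate of \cite{zjs} treats it.

The second contribution concerns the model. No jump in \cite{zjs} changes the attack indicator, so a network that starts unattacked never loses a packet, and a proof for that jump map alone would say little about attacks. We therefore work with a family of systems $\mathcal H_p$, where $p$ lists the loss probabilities. The system of \cite{zjs} is contained in $\mathcal H_0$, and independent Poisson attacks give an admissible $p$. The added transitions follow the verbal description in \cite{zjs}, with three conventions: a lost packet does not advance the protocol counter, it does not enter the next reset, and the triggering variable waits at zero for the retransmission. No further inequality on the parameters is needed, whatever the number of networks.

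For $p=0$ our Lyapunov function is the one used in \cite{dbh} and \cite{zjs}. Averaging a Lyapunov function over packet losses is an established idea \cite{ht}. The closest such result that we know is \cite{ren}, which treats one network with bounded transmission intervals and no delays. The supermartingale step is classical \cite{kushner}, \cite{teel}, as are the convexity of Riccati inequalities and their symmetry under inversion and time reversal. What we add is the choice of weights in Lemma~1. No result of \cite{zjs} is used.

Section~\ref{s:pre} collects the preliminaries. Section~\ref{s:form} gives the model, with the constraints in Section~\ref{s:con} and the whole stability proof in Section~\ref{s:stab}. Section~\ref{s:ex} checks the hypotheses on an example, and Section~\ref{s:end} concludes.

\section{Preliminaries}\label{s:pre}

\subsection{Notations}

Let $\bar N:=\{1,\ldots,N\}$. We write $|\cdot|$ for the Euclidean norm, $|x|_{\mathcal A}$ for the distance from $x$ to $\mathcal A$, and $\mathbf 1$ for an indicator. The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of $\mathbb R_{\ge0}$. Three standard facts are used.

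\begin{itemize}
\item[F1)] Let $\psi$ be locally Lipschitz, with Clarke directional derivative $\psi^\circ$. If $u,c$ are continuous and $\langle\nabla\psi,u\rangle\le c$ almost everywhere, then $\psi^\circ(z;u(z))\le c(z)$ for all $z$. Along an absolutely continuous arc, $\frac{d}{dt}\psi(z)\le\psi^\circ(z;\dot z)$ for almost all $t$. See \cite[Thm.~2.5.1]{clarke} and \cite{tp}.
\item[F2)] If $u:\mathbb R\to\mathbb R$ is locally Lipschitz, $\dot Q=u(Q)$, $\dot Z\le u(Z)$ and $Z(0)\le Q(0)$, then $Z\le Q$ as long as both exist \cite[Lem.~3.4]{khalil}.
\item[F3)] A nonnegative supermartingale satisfies $\mathbb P(\sup_jM_j\ge c)\le E[M_0]/c$ for every $c>0$ \cite{ville}.
\end{itemize}

\subsection{Stochastic Hybrid Formalism}\label{s:shs}

A stochastic hybrid system \cite{teel} flows in a set $C$ and jumps from a set $D$, and its jumps are driven by i.i.d.\ inputs $v_1,v_2,\ldots$. A solution $x(t,j)$ is indexed by the time $t$ and the number $j$ of jumps. It has a deterministic initial value and need not be unique or maximal.

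Each jump below is made by one network. Solutions are causal with respect to a filtration $(\mathcal F_j)$, in the following sense. The solution up to just before its $(j+1)$st jump, the occurrence of that jump and the network that makes it are $\mathcal F_j$-measurable, and $v_{j+1}$ is independent of $\mathcal F_j$. Thus, when several networks may jump at once, the choice among them cannot depend on the input about to be drawn.

\subsection{Networked Control Configuration}

The plant and the controller are
\[
\dot x_p=f_p(x_p,u),\quad \dot x_c=f_c(x_c,\hat x_p),\quad u=g_c(x_c,\hat x_p).
\]
The block $x_{p,i}$ of $x_p$ is sent over network $i\in\bar N$, and the received value $\hat x_p$ is held between updates. Put $\tilde x:=(x_p,x_c)$ and $e=(e_1,\ldots,e_N):=\hat x_p-x_p$. Between updates,
\begin{equation}\label{flow}
\dot{\tilde x}=f(\tilde x,e),\qquad \dot e=g(\tilde x,e),
\end{equation}
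where $f=(f_p,f_c)$ and $g=(g_1,\ldots,g_N)=-f_p$ are evaluated in closed loop. Network $i$ has a protocol $h_i$ with counter $k_i$. A delivered packet adds to $e_i$ the value that $h_i(k_i,e_i)-e_i$ had when the packet was sent.

\textbf{Assumption 1.} The maps $f$, $g$ and the functions $\tilde\varrho_i$ of Assumption~4 are continuous.

This is the only consequence of the regularity conditions in \cite[Assum.~1]{zjs} that we need.

\textbf{Assumption 2.} The delays $\tau^i_j$ of network $i$ are i.i.d.\ with values in $[0,\tau^i_{mad}]$.

\subsection{Pp-DoS Attack}

\textbf{Assumption 3.} The attacks on network $i$ form a Poisson process of rate $\lambda^i_{exp}>0$. The attack processes and delay sequences are mutually independent.

A packet is lost if an attack occurs while it is in flight. Under Condition~1 below, the flight intervals of one network are disjoint. Each packet is therefore lost, independently of the earlier ones, with probability
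\begin{equation}\label{poisson}
1-E\big[\exp(-\lambda^i_{exp}\tau^i_j)\big]\le\lambda^i_{exp}\tau^i_{mad}.
\end{equation}

\subsection{Triggered Strategy}

After a transmission, network $i$ waits at least $\tau^{0,i}_{miet}$ if the packet is delivered, and at least $\tau^{1,i}_{miet}$ if it is lost. It transmits again when a nonnegative variable $\chi_i$ is at zero. This variable flows at a rate $\Psi_i$ and is reset to $\tilde\chi_i$ by a delivered transmission. Both are given in Condition~4. As in the hybrid model of \cite{zjs}, $\tilde\chi_i$ involves an exponential variable of mean $1/\lambda^i_{exp}$, drawn afresh at each transmission.

\section{Mathematical Formulation}\label{s:form}

The state is $x=(\tilde x,e,\tau_e,k,s,l,m,\chi)$. For network $i$, the timer $\tau^i_e\ge0$ measures the time since the last transmission, $k_i\in\mathbb Z_{\ge0}$ is the counter, and $s_i$ stores the pending correction of $e_i$. The bit $l_i$ equals $1$ while a packet is in flight, and the bit $m_i$ equals $1$ if the latest packet is a lost one. The state space $\mathbb X$ requires $\chi_i\ge0$. Flows obey \eqref{flow}, $\dot\tau^i_e=1$ and $\dot\chi_i=\Psi_i$, with the other variables constant. The flow and jump sets are $C=\bigcap_iC_i$ and $D=\bigcup_iD_i$, where
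\begin{align*}
C_i&:=\{x\in\mathbb X: l_i=0\ \text{or}\ \tau^i_e\le\tau^i_{mad}\},\\
D_i&:=\{x\in\mathbb X: l_i=1\ \text{or}\ (\tau^i_e\ge\tau^{m_i,i}_{miet},\ \chi_i=0)\}.
\end{align*}
In particular, every delay in $[0,\tau^i_{mad}]$ is allowed.

The input is $v=(\Delta^i,\xi^i)_{i\in\bar N}$. Here $\Delta^i$ is exponential with mean $1/\lambda^i_{exp}$, and the loss indicator $\xi^i\in\{0,1\}$ has mean $p_i$. They may depend on each other. From $D_i$, network $i$ makes one of three jumps, and unlisted variables do not change.
\begin{itemize}
\item[(T)] Transmission, if $l_i=0$:
\begin{gather*}
(\tau^i_e)^+=0,\quad l_i^+=1,\quad s_i^+=h_i(k_i,e_i)-e_i,\\
m_i^+=\xi^i,\quad k_i^+=k_i+1-\xi^i,\quad \chi_i^+=(1-\xi^i)\tilde\chi_i.
\end{gather*}
\item[(U)] Successful update, if $l_i=1$ and $m_i=0$:
\[
e_i^+=e_i+s_i,\quad s_i^+=0,\quad l_i^+=0.
\]
\item[(F)] Failed update, if $l_i=1$ and $m_i=1$:
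\[
s_i^+=h_i(k_i,e_i)-e_i,\quad l_i^+=0.
\]
\end{itemize}
We call this system $\mathcal H_p$, with $p=(p_1,\ldots,p_N)$. The system of \cite{zjs} has the jumps (U) and (F), but it has (T) only for $m_i=0$ and with $\xi^i=0$.

As in \cite{zjs}, all solutions start in
\[
\mathbb X_0:=\{x\in\mathbb X: s=0,\ \chi=0,\ \tau^i_e\ge\tau^{0,i}_{miet}\ \forall i\},
\]
which places no restriction on $\tilde x$ or $e$. The target set is
\[
\mathcal A:=\{x\in\mathbb X:\tilde x=0,\ e=s=0,\ \chi=0\}.
\]
In \cite{zjs} the first requirement is that $\tilde x$ be an equilibrium of the network-free loop. Items 5) and 6) of Assumption~4, at $e=s=0$, make the origin the only such equilibrium.

\textbf{Definition 1} \cite{teel}. The set $\mathcal A$ is UGASp if flows have no finite escape times and the following hold for all solutions with $x(0,0)\in\mathbb X_0$ and $|x(0,0)|_{\mathcal A}\le\delta$.

(a) \emph{Stability.} For all $\varepsilon,r>0$ there is $\delta>0$, and for all $\delta,r>0$ there is $\varepsilon>0$, such that
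\[
\mathbb P\big(|x(t,j)|_{\mathcal A}\le\varepsilon\ \text{for all}\ (t,j)\big)\ge1-r.
\]

(b) \emph{Attractivity.} For all $\delta,\varepsilon,r>0$ there is $\tau>0$ such that
\[
\mathbb P\big(|x(t,j)|_{\mathcal A}<\varepsilon\ \text{whenever}\ t+j\ge\tau\big)\ge1-r.
\]

\subsection{Constraints}\label{s:con}

The hypotheses are taken from \cite{zjs} and keep their numbers. Parts that we do not need are omitted. Let $\bar e_i$ be $e$ without its $i$th block.

\textbf{Assumption 4.} There are nonnegative functions $W_i(k_i,l_i,e_i,s_i)$, locally Lipschitz in $(e_i,s_i)$, $V(\tilde x)$, locally Lipschitz, $H_{l,i}(\tilde x,\bar e_i)$, continuous, and $\tilde\varrho_i(x_{p,i})$. There are also $\underline c_i,\bar c_i,\underline\alpha,\overline\alpha\in\mathcal K_\infty$ and positive constants $\lambda_i<1$, $\tilde\rho$, $L_{l,i}$, $\gamma_{l,i}$ and $\rho_{l,i}\le\gamma_{l,i}^2$. For all values of the arguments, they satisfy
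\begin{itemize}
\item[1)] $\underline c_i(|(e_i,s_i)|)\le W_i\le\bar c_i(|(e_i,s_i)|)$;
\item[2)] $W_i(k_i+1,1,e_i,h_i(k_i,e_i)-e_i)\le\lambda_iW_i(k_i,0,e_i,s_i)$;
\item[3)] $W_i(k_i,0,e_i+s_i,0)\le W_i(k_i,1,e_i,s_i)$;
\item[4)] $\langle\partial W_i/\partial e_i,g_i\rangle\le L_{l_i,i}W_i+H_{l_i,i}$ for almost all $e_i$;
\item[5)] $\underline\alpha(|\tilde x|)\le V(\tilde x)\le\overline\alpha(|\tilde x|)$;
\item[6)] for almost all $\tilde x$,
\end{itemize}
\[
\langle\nabla V,f\rangle\le-\tilde\rho V+\sum_i\big[(\gamma_{l_i,i}^2-\rho_{l_i,i})W_i^2-H_{l_i,i}^2-\tilde\varrho_i\big].
\]

\textbf{Remark 1.} In \cite{zjs}, item 3) comes with an alternative, namely $W_i(k,0,e,h_i(k,e)-e)\le W_i(k,1,e,s)$ for all arguments. This alternative is never satisfied, so omitting it loses nothing. Indeed, fix $e\ne0$ and let $u_k$ be its left side. Together with 2), it gives
\[
u_{k+1}\le W_i(k+1,1,e,h_i(k,e)-e)\le\lambda_iu_k,
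\]
whereas 1) gives $u_k\ge\underline c_i(|e|)>0$ for all $k$.

For $l\in\{0,1\}$, let the clock $\phi_{l,i}$ solve
\[
\dot\phi=-2L_{l,i}\phi-\gamma_{l,i}(\phi^2+1),\qquad\phi(0)=1/\lambda_i.
\]
Let $\tau^i_{mati}$ be the first time at which one of the two clocks reaches $\lambda_i$. Its closed form is given in \cite{ctn}, \cite{zjs}.

\textbf{Condition 1.} For each $i$, $0<\tau^{1,i}_{miet}\le\tau^{0,i}_{miet}\le\tau^i_{mati}$, and $\tau^i_{mad}+\tau^{1,i}_{miet}/\vartheta_i\le\tau^{1,i}_{miet}$ for some $\vartheta_i>1$.

It is convenient to rescale the clocks. Define
\begin{gather*}
P_{l,i}(\tau):=\gamma_{l,i}\phi_{l,i}(\min\{\tau,\tau^{0,i}_{miet}\}),\quad P^*_{l,i}:=P_{l,i}(\tau^{0,i}_{miet}),\\
R_{l,i}(z):=z^2+2L_{l,i}z+\gamma_{l,i}^2,\quad\bar\gamma_{l,i}:=R_{l,i}(P^*_{l,i}).
\end{gather*}
On $[0,\tau^{0,i}_{miet}]$ we have $\dot P_{l,i}=-R_{l,i}(P_{l,i})$, and $P_{l,i}$ decreases from $\gamma_{l,i}/\lambda_i$ to $P^*_{l,i}>0$.

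\textbf{Condition 2.} For each $i$,
\begin{itemize}
\item[1)] $P^*_{0,i}\ge\lambda_i^2P_{1,i}(0)+10\lambda_i^2P^*_{1,i}/\lambda^i_{exp}$;
\item[2)] $P_{1,i}\ge P_{0,i}$ on $[0,\tau^i_{mad}]$, and $P^*_{1,i}\ge P^*_{0,i}$.
\end{itemize}
The two inequalities in 2) are the cases $m_i=0$ and $m_i=1$ of \cite[Condition~2-2)]{zjs}, where the clocks are frozen at their final values when $m_i=1$.

\textbf{Condition 3.} For each $i$, $\lambda^i_{exp}\tau^{1,i}_{miet}<\varpi^0/(\varpi^0+\varpi^1)$, where
\[
\varpi^0:=\min\Big\{\tilde\rho,\min_{l,i}\frac{\lambda_i\rho_{l,i}}{\gamma_{l,i}}\Big\},\quad
\varpi^1:=\max_{l,i}\frac{\bar\gamma_{l,i}-\rho_{l,i}}{P^*_{l,i}}>0.
\]

\textbf{Condition 4.} The reset value is
\[
\tilde\chi_i=10\Delta^i\lambda_i^2P^*_{1,i}W_i^2(k_i,0,e_i,0).
\]
Let $\delta_{\chi_i}\in\mathcal K_\infty$ satisfy $\delta_{\chi_i}(z)\ge\varpi^0z$. For $m_i=0$,
\[
\Psi_i=\tilde\varrho_i-\delta_{\chi_i}(\chi_i)-\bar\gamma_{l_i,i}W_i^2\,\mathbf 1\{\tau^i_e>\tau^{0,i}_{miet}\}.
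\]
For $m_i=1$, $\Psi_i=-1$ if $\tau^i_e>\tau^{1,i}_{miet}$. Otherwise, with $d_i$ and $\chi^d_i$ the values of $\tau^i_e$ and $\chi_i$ at the failed update,
\[
\Psi_i=\begin{cases}
\tilde\varrho_i-\delta_{\chi_i}(\chi_i),& l_i=1,\\
-\vartheta_i\chi_i^d/\tau^{1,i}_{miet},& l_i=0,\ \tau^i_e\le d_i+\tau^{1,i}_{miet}/\vartheta_i,\\
0,& l_i=0,\ \tau^i_e>d_i+\tau^{1,i}_{miet}/\vartheta_i.
\end{cases}
\]

Solutions from $\mathbb X_0$ have two immediate properties.
\begin{itemize}
\item[S1)] If $l_i=m_i=0$, then $s_i=0$. Indeed, this mode is either initial or entered through (U).
\item[S2)] If $l_i=1$ or $m_i=1$ during a flow, then $\tau^i_e\le\tau^{1,i}_{miet}$. For $l_i=1$ this follows from $C_i$. For $m_i=1$, $\chi_i$ is zero once $\tau^i_e\ge\tau^{1,i}_{miet}$, and the rate $-1$ would take it out of $\mathbb X$.
\end{itemize}

\textbf{Remark 2.} Condition~4 differs from that of \cite{zjs} in two places. There, the reset uses $W_i(k_i,0,e_i,s_i)$. Also, the last branch above is $-1$ instead of $0$, which would end the solution before the retransmission. Neither difference affects the system of \cite{zjs}, in which $m$ is constant. Its transmissions occur only when $l_i=m_i=0$, so that $s_i=0$, and a network that starts in $\mathbb X_0$ with $m_i=1$ permits no flow at all. Hence \emph{every solution of that system from $\mathbb X_0$ is a solution of $\mathcal H_0$}.

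\subsection{Stability Guarantee}\label{s:stab}

In this section Assumptions 1--4 and Conditions 1--4 hold, and
\begin{equation}\label{prange}
0\le p_i\le\lambda^i_{exp}\tau^{1,i}_{miet},\qquad i\in\bar N.
\end{equation}
This range contains both $p_i=0$ and the Poisson value \eqref{poisson}. When one network is considered, we drop the index $i$ and write $T:=\tau^0_{miet}$. Put
\begin{equation}\label{b}
b:=\frac{p\,P_0(0)}{1-p},\qquad q_l:=\frac{b}{P_l^*+b},\qquad\alpha:=1-q_0.
\end{equation}
The constant $b$ is a reserve added to the clock. It satisfies $p(P_0(0)+b)=b$, so it equals the expected cost of restarting the clock after a loss.

\textbf{Lemma 1.} For $l\in\{0,1\}$ there are $C^1$ functions $Q_l$ on $[0,T]$ such that
\begin{gather}
\dot Q_l+R_l(Q_l)\le q_l\bar\gamma_l<\rho_l,\label{ric}\\
Q_l\ge\alpha(P_l+b),\ \text{with equality if}\ l=0\ \text{or}\ \tau=0.\label{ord}
\end{gather}

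For $p=0$, the case needed for the system of \cite{zjs}, one simply takes $Q_l=P_l$.

\textbf{Proof:} By \eqref{prange} and Condition~3, $p\varpi^1<(1-p)\varpi^0$. Since $P_0(0)\le P_l(0)=\gamma_l/\lambda$,
\[
b\,\frac{\bar\gamma_l-\rho_l}{P_l^*}\le b\varpi^1<\varpi^0P_0(0)\le\rho_l,
\]
which rearranges to $q_l\bar\gamma_l<\rho_l$. Set
\[
Y_l:=(1-q_l)P_l+q_lP_l^*=(1-q_l)(P_l+b).
\]
Convexity of $R_l$ gives $\dot Y_l+R_l(Y_l)\le q_lR_l(P_l^*)=q_l\bar\gamma_l$. So we can take $Q_0:=Y_0$.

It remains to bring $Y_1$ to the same scale. For $l=1$, the differential inequality in \eqref{ric} reads
\begin{equation}\label{Z}
\dot Z+Z^2+2L_1Z+a\le0,\qquad a:=\gamma_1^2-q_1\bar\gamma_1>0.
\end{equation}
Let $\eta:=\alpha/(1-q_1)$, so that $\eta Y_1=\alpha(P_1+b)$. Let $Q_1$ solve \eqref{Z} with equality, starting from $\eta Y_1(0)$. Fix $\sigma\in(0,T]$. Differentiation shows that $\check Y(\tau):=a/Y_1(\sigma-\tau)$ also satisfies \eqref{Z} on $[0,\sigma]$. At both endpoints $\check Y=\theta Y_1$, where $\theta:=a/(Y_1(0)Y_1(\sigma))$. Now $a\le(1-q_1)\gamma_1^2$, $Y_1(0)\ge(1-q_1)\gamma_1/\lambda$ and $Y_1(\sigma)\ge P_1^*$. With Condition~2, these give
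\[
\theta\le\frac{\lambda^2P_1(0)}{P_1^*}\le\frac{P_0^*}{P_1^*}\le\frac{P_0^*(P_1^*+b)}{P_1^*(P_0^*+b)}=\eta\le1.
\]
Hence some convex combination $Z$ of $Y_1$ and $\check Y$ equals $\eta Y_1$ at $0$ and at $\sigma$. It is positive and, by convexity, satisfies \eqref{Z}. By F2), $Z\le Q_1\le Q_1(0)$, so $Q_1$ exists on $[0,\sigma]$ and $Q_1(\sigma)\ge\eta Y_1(\sigma)$. \qed

Extend $Q_l$ by the constant $Q_l(T)$ beyond $T$, and note that $Q_0(T)=P_0^*$. We treat a packet that will be lost as if it had not been sent. That is, with $\hat l_i:=(1-m_i)l_i$, define
\begin{gather*}
w_i:=W_i(k_i,\hat l_i,e_i,\hat l_is_i),\\
\mathcal U(x):=V(\tilde x)+\sum_i\big[Q_{\hat l_i,i}(\tau^i_e)\,w_i^2+\alpha_i\chi_i\big].
\end{gather*}
The weights $Q_{l,i}$ are bounded and bounded away from zero.

\textbf{Proposition 1.} There is $\beta>0$ such that, along every solution of $\mathcal H_p$ from $\mathbb X_0$, $\dot{\mathcal U}\le-\beta\,\mathcal U$ almost everywhere during flows, and $\mathcal U$ does not increase in conditional expectation at any jump.

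\textbf{Proof:} \emph{Flows.} Let $\beta_i:=\min\{\varpi^0,1/\tau^{1,i}_{miet}\}$. By S1) and S2), every branch of Condition~4 that occurs during a flow satisfies
\[
\dot\chi_i\le\tilde\varrho_i-\beta_i\chi_i-\bar\gamma_{0,i}w_i^2\,\mathbf 1\{\tau^i_e>T_i\}.
\]
Here we used that $\chi_i\le\chi_i^d$ on the linear ramp, and $\chi_i=0$ after it. By F1), items 4) and 6) of Assumption~4 hold along flows. Apply them at the arguments that define $w_i$, and use $2QwH\le Q^2w^2+H^2$ and $\alpha_i\le1$. This gives
\begin{gather*}
\dot{\mathcal U}\le-\tilde\rho V+\sum_i\big[K_iw_i^2-\beta_i\alpha_i\chi_i\big],\\
K:=\dot Q_{\hat l}+R_{\hat l}(Q_{\hat l})-\rho_{\hat l}-\alpha\bar\gamma_0\mathbf 1\{\tau_e>T\}.
\end{gather*}
For $\tau_e<T$, \eqref{ric} gives $K\le q_{\hat l}\bar\gamma_{\hat l}-\rho_{\hat l}<0$. For $\tau_e>T$ we have $\hat l=0$ and $Q_0=P_0^*$, so $K=q_0\bar\gamma_0-\rho_0<0$. Since the weights are bounded, $\dot{\mathcal U}\le-\beta\,\mathcal U$ for some $\beta>0$.

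\emph{Jumps.} Only the term of the jumping network can change. The jump (F) leaves it unchanged. At (U), item 3) gives $w^+\le w$, and the weight passes from $Q_1$ to $Q_0$. An update occurs with $\tau_e\le\tau_{mad}$, or initially with $\tau_e\ge T$. In both cases $Q_0\le Q_1$, by \eqref{ord} and Condition~2-2).

Before (T), $w=W(k,0,e,0)$ and the term is at least $\alpha(P_0^*+b)w^2$. If $\xi=0$, then $w^+\le\lambda w$ by item 2), the new weight is $\alpha(P_1(0)+b)$, and $\chi^+=10\Delta\lambda^2P_1^*w^2$. If $\xi=1$, then $w^+=w$, the new weight is $\alpha(P_0(0)+b)$, and $\chi^+=0$. So the expected new term is at most $\alpha w^2$ times
\[
\lambda^2(1-p)(P_1(0)+b)+\frac{10\lambda^2P_1^*}{\lambda_{exp}}+p(P_0(0)+b).
\]
By \eqref{b}, the last summand is $b$, and
\[
(1-p)(P_1(0)+b)=(1-p)P_1(0)+pP_0(0)\le P_1(0).
\]
By Condition~2-1), the sum is therefore at most $P_0^*+b$. \qed

\textbf{Theorem 1.} Let Assumptions 1--4, Conditions 1--4 and \eqref{prange} hold. Then $\mathcal A$ is UGASp for $\mathcal H_p$, with solutions as in Section~\ref{s:shs} starting in $\mathbb X_0$. Moreover, there are $\beta>0$ and $\kappa,\bar\kappa\in\mathcal K_\infty$ such that, for all $\delta,r>0$, every such solution with $|x(0,0)|_{\mathcal A}\le\delta$ satisfies
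\begin{equation}\label{main}
|x(t,j)|_{\mathcal A}\le\kappa\big(e^{-\beta t}\bar\kappa(\delta)/r\big)\quad\text{for all}\ (t,j)
\end{equation}
with probability at least $1-r$.

By Remark~2, the case $p=0$ contains \cite[Thm.~3]{zjs}.

\textbf{Proof:} Let $t_j$ be the time of the $j$th jump, with $t_0=0$. Set $M_j:=e^{\beta t_j}\mathcal U(x(t_j,j))$, and $M_j:=0$ if there is no $j$th jump. By Proposition~1, $e^{\beta t}\mathcal U(x(t,j))\le M_j$ and $E[M_{j+1}\mid\mathcal F_j]\le M_j$. Items 1) and 5) give $M_0\le\bar\kappa(\delta)$ for a fixed $\bar\kappa\in\mathcal K_\infty$. Put $c:=\bar\kappa(\delta)/r$. By F3), with probability at least $1-r$,
\[
\mathcal U(x(t,j))\le ce^{-\beta t}\quad\text{for all}\ (t,j).
\]

By items 1) and 5), a $\mathcal K_\infty$ function of $\mathcal U$ bounds $|(\tilde x,e,\chi)|$. As $\mathcal U$ does not increase along flows, this also excludes finite escape times. By S1) and S2), a nonzero $s_i$ was written by (T) or (F) at most $\tau^{1,i}_{miet}$ earlier. Items 1) and 2) give $\underline c_i(|s_i|)\le\lambda_iw_i$, with $w_i$ evaluated just before that jump, when $\mathcal U\le c\exp(\beta\tau^{1,i}_{miet}-\beta t)$. Together, these bounds prove \eqref{main} for a fixed $\kappa\in\mathcal K_\infty$.

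Part (a) of Definition~1 follows from \eqref{main} at once. The transmissions of network $i$ are at least $\tau^{1,i}_{miet}$ apart and alternate with its updates, so
\[
j\le\sum_i\big(3+2t/\tau^{1,i}_{miet}\big).
\]
Thus $t\to\infty$ uniformly as $t+j\to\infty$, and \eqref{main} also gives part (b). \qed

\section{Example}\label{s:ex}

We check that the hypotheses can be met with a positive loss probability. Take $N$ integrators in closed loop, $\dot x_{p,i}=-(x_{p,i}+e_i)$, with $h_i=0$ and $\lambda_i=1/2$. Let
\[
W_i=\max\{2^{-l_i}|e_i|,|e_i+s_i|\},\quad V=2|x_p|^2,\quad H_{l,i}=|x_{p,i}|.
\]
Since $\dot V\le-2|x_p|^2+2|e|^2$, Assumption~4 holds with $\tilde\rho=1/2$, $\tilde\varrho_i=0$, $L_{l,i}=2^l$, $\gamma_{l,i}=2^{l+1}$ and $\rho_{l,i}=2\cdot4^l$.

Choose $\tau^{0,i}_{miet}=1/28$. From $R_0(4)=28$ and $R_1(8)=112$ we get $3\le P_0\le4\le P_1\le8$. Hence $\varpi^0=1/2$ and $\varpi^1\le13$. Conditions 1--3 then hold with $\lambda^i_{exp}=20$, $\tau^{1,i}_{miet}=1/600$, $\vartheta_i=2$, and delays uniform on $[0,1/1200]$. With the strategy of Condition~4, Theorem~1 applies for every $N$.

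\section{Conclusion}\label{s:end}

The stability theorem of \cite{zjs} follows from one Lyapunov function and one maximal inequality. The attack rate enters the choice of the clock weights separately for each network, so the attacked time never has to be measured.

For $p\ne0$, the result concerns the loss transition defined here. If $W_i$ does not depend on $k_i$, the proof is unchanged when lost packets also advance the counter. For a general protocol we do not treat that variant, because Assumption~4 does not make $W_i(k+1,0,e,0)$ at most $W_i(k,0,e,0)$.

\end{document}
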